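# When Does Feedback Increase the Capacity of a Periodically Recharged Channel?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a transmitter whose battery of size $B$ is fully recharged every $k\ge2$ channel uses. For the Gaussian channel with unit noise variance, we show that feedback increases capacity if and only if $B$ exceeds an explicit threshold between $k$ and $k+3$. At fixed $B/k$, the gain is exponentially small in $k$. For finite input alphabets with integer costs, under nondegeneracy assumptions, we find the capacities with and without feedback up to $o(1/k)$ as $k\to\infty$ at a fixed energy rate. Here the gain per recharge tends to $h(a-h)/(2(1-h))$ nats, where $a$ and $h$ are weighted arithmetic and harmonic means of the squared canonical correlations of the channel. This limit is below one half, and no smaller bound holds for all such channels.

## I. Introduction

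The capacity of an energy harvesting channel with a finite battery is in general known only through multi-letter expressions and bounds [2]. Shaviv, Özgür and Permuter [1] showed that feedback can increase it, contrary to a claim of Shannon. Their example is a binary erasure channel (BEC) with a unit battery recharged every two slots. The journal paper [3] gives multi-letter formulas for general memoryless channels, and again uses the BEC to exhibit a gain.

In that example feedback affects one decision only: whether the energy left in the last slot is spent or lost. We ask whether this is the only use of feedback, and whether the gain survives when recharges are far apart.

For the Gaussian channel it is the only use, since a transmitter that always empties its battery gains nothing from feedback. This lets us decide, for every period and battery size, whether feedback increases capacity (Theorem 1). The threshold signal-to-noise ratio tends to 0 dB as the period grows. For Bernoulli recharges known noncausally at both ends, the threshold does not depend on the recharge probability (Corollary 1).

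With three or more input symbols there can be a second use, which wastes no energy and is worth a constant number of nats per recharge. Under assumptions (A1)–(A3) below we compute this constant (Theorem 2). It vanishes exactly when the centered cost is an eigenfunction of the channel followed by its reverse. Binary inputs always have this property, so the effect cannot be seen on the BEC.

Without feedback, our Gaussian model is the vector channel with a peak constraint. Dytso et al. [6] determined when a single sphere is its optimal input, using a Kuhn–Tucker test that goes back to Smith [5]. We apply that test to feedback strategies. For discrete channels without feedback, Tandon et al. [7] bounded the rate lost to a fixed composition in each subblock by $O(k^{-1}\log k)$. Choosing the composition of later symbols from feedback has been used to improve second-order coding rates [8], [9], whereas here it increases capacity. To our knowledge, neither the Gaussian threshold nor the expansions of Theorem 2 have appeared before.

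## II. System Model

The channel is memoryless, with output law $W_x$ for input $x$. Input $x$ costs $c(x)\ge0$, and some input is free. The battery level obeys
$$c(X_t)\le B_t,\qquad B_t=\min\{B_{t-1}-c(X_{t-1})+E_t,\,B\}.$$
Except in Section VI, $E_t=B$ when $t\equiv1\pmod k$ and $E_t=0$ otherwise. Thus in each *epoch* of $k$ slots the constraint is
$$\sum_{t=1}^k c(X_t)\le B.\tag{1}$$

A *strategy* is a list of maps $x_t(y^{t-1})$, $1\le t\le k$, that satisfies (1) for every output sequence. Epochs are uses of a memoryless channel whose input is a strategy, so feedback between epochs is useless. The capacities without and with feedback are therefore
$$C(k,B)=\frac1k\sup I(X^k;Y^k),\qquad C_{\rm fb}(k,B)=\frac1k\sup I(A;Y^k).$$
The suprema are over random sequences $X^k$ obeying (1) and over random strategies $A$, respectively (see [10, Theorem 2]).

Logarithms are natural. We write $H$ for differential entropy and $\mathbf I$ for the identity matrix.

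## III. The Gaussian Channel

Let $Y_t=X_t+Z_t$ with i.i.d. $Z_t\sim\mathcal N(0,1)$, and let $c(x)=x^2$. Write $\chi_n^2(b)$ for a chi-square variable with $n$ degrees of freedom and noncentrality $b$. With $I_\nu$ the modified Bessel function, define
$$\Phi_k(B)=\mathbb E\left[\sqrt{\frac B\xi}\;\frac{I_{k/2}(\sqrt{B\xi})}{I_{k/2-1}(\sqrt{B\xi})}\right],\qquad \xi\sim\chi^2_3(0).$$

**Theorem 1.** *For each $k\ge2$, the equation $\Phi_k(B)=1$ has a unique root $\beta_k$. The roots increase with $k$, and $k<\beta_k<k+3$. For every $B>0$,*
$$C_{\rm fb}(k,B)>C(k,B)\quad\Longleftrightarrow\quad B>\beta_k .$$
*Moreover, with $\Gamma=B/k$,*
$$k\,[C_{\rm fb}(k,B)-C(k,B)]\le(\Gamma+\tfrac12)\,e^{-k/(8\Gamma+4)}.\tag{2}$$

Numerically, $\beta_2\approx3.46$ and $\beta_3\approx4.66$.

Since $I(A;Y^k)=H(Y^k)-\frac k2\log2\pi e$, both capacities are found by maximizing the output entropy. For a continuous $g$ on $[0,\infty)$ of at most linear growth, put
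$$G_n(r,b)=\mathbb E\,g\big(r+\chi_n^2(b)\big).$$

**Lemma 1.** *If $G_1(r,\cdot)$ is nondecreasing for every $r\ge0$, then every strategy satisfies $\mathbb E\,g(\|Y^k\|^2)\le G_k(0,B)$. For a strategy that always empties the battery, equality holds without the monotonicity assumption.*

*Proof.* For $n\ge2$ and $x^2\le b$, additivity of chi-square variables gives
$$G_n(r,b)=\mathbb E\,G_{n-1}\big(r+(x+Z_1)^2,\,b-x^2\big).$$
So $G_{k-t}(\|Y^t\|^2,B-\|X^t\|^2)$ is a martingale for $0\le t\le k-1$. It remains to note that $\mathbb E\,g(\|Y^k\|^2)=\mathbb E\,G_1(\|Y^{k-1}\|^2,X_k^2)$ and $X_k^2\le B-\|X^{k-1}\|^2$. ∎

### A. The Threshold

Let $\nu=k/2-1$, and let $j_{\nu,n}$ be the positive zeros of $J_\nu$. We use two classical facts [11, Ch. XV]. Each $j_{\nu,n}$ increases with $\nu$, and $u^{-\nu/2}I_\nu(\sqrt u)$ is a constant multiple of $\Psi(u)=\prod_n(1+u/j_{\nu,n}^2)$. Set
$$R(u)=\frac{2\Psi'(u)}{\Psi(u)}=\frac{I_{\nu+1}(\sqrt u)}{\sqrt u\,I_\nu(\sqrt u)}=\sum_n\frac2{j_{\nu,n}^2+u}.$$
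This function is positive, strictly decreasing and strictly convex. Bessel's equation gives
$$2uR'+uR^2+kR=1.\tag{3}$$

We have
$$\Phi_k(B)=\mathbb E[BR(B\xi)]=\sum_n\mathbb E\,\frac{2B}{j_{\nu,n}^2+B\xi}.$$
This increases strictly and continuously from $0$ to $\infty$ in $B$, and it decreases in $k$. Hence $\beta_k$ exists, is unique and increases with $k$.

Since $\Phi_k(k)<kR(0)=1$, we get $\beta_k>k$. At $B=\beta_k$, Jensen's inequality gives $R(3B)<1/B$. Then (3) and $R'<0$ yield
$$1<3B\,R(3B)^2+kR(3B)<\frac{k+3}{B},$$
so $\beta_k<k+3$.

### B. Below the Threshold

An input uniform on the sphere $\|x\|^2=B$ has output density $q(y)=e^{-g(\|y\|^2)}$, where [6, Proposition 1]
$$g(s)=\frac k2\log2\pi+\frac{s+B}2-\log\Psi(Bs),\qquad g'(s)=\frac{1-BR(Bs)}2.\tag{4}$$
The variable $\chi_1^2(b)$ is a mixture of $\chi^2_{1+2n}(0)$ with $n\sim{\rm Poisson}(b/2)$. Differentiating the weights gives
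$$\partial_bG_1(r,b)=\tfrac12\,[G_3(r,b)-G_1(r,b)]=\mathbb E\,g'\big(r+\chi_3^2(b)\big).$$
The second equality is integration by parts, since $\chi_3^2(b)$ is $\chi_1^2(b)$ plus an independent exponential variable of mean 2. Now $g'$ is increasing, and $r+\chi^2_3(b)$ stochastically dominates $\xi$. Therefore
$$\partial_bG_1(r,b)\ge\partial_bG_1(0,0)=\tfrac12\,[1-\Phi_k(B)].\tag{5}$$

If $B\le\beta_k$, Lemma 1 applies, and every random strategy has
$$H(Y^k)\le\mathbb E[-\log q(Y^k)]\le G_k(0,B)=H(q).$$
Hence $C_{\rm fb}=C$. For strategies that always empty the battery, the same bound holds at every $B$.

### C. Above the Threshold

Suppose $C_{\rm fb}=C$. We show that $B\le\beta_k$.

Take a rotation-invariant optimal input $X^k$ without feedback, which exists by compactness and concavity. In this subsection $q(y)=e^{-g(\|y\|^2)}$ denotes its output density. As the input is bounded, $g(s)=s/2+O(1+\sqrt s)$.

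Let $q_1$ be the output density of any strategy. The mixture $q_\epsilon=(1-\epsilon)q+\epsilon q_1$ is attainable with feedback, so
$$H(q)\ge H(q_\epsilon)\ge(1-\epsilon)H(q)+\epsilon\,\mathbb E_{q_1}[-\log q_\epsilon].$$
Since $q_\epsilon\le1$, Fatou's lemma as $\epsilon\to0$ gives
$$\mathbb E\,g(\|Y^k\|^2)\le H(q)\quad\text{for every strategy.}\tag{6}$$
In particular $G_k(0,b)\le H(q)$ on $[0,B]$. Also $\mathbb E\,G_k(0,\|X^k\|^2)=H(q)$, so $G_k(0,\|X^k\|^2)=H(q)$ almost surely. As $C>0$, some $b_0\in(0,B]$ has $G_k(0,b_0)=H(q)$.

Fix $b\in[0,b_0]$ and $b'\in[0,B-b_0+b]$, and consider the following strategy. Send $\sqrt{b_0-b}$ in slot 1 and zero in slots $2,\dots,k-1$. In slot $k$, spend energy $b$ or $b'$, whichever makes $G_1(\|Y^{k-1}\|^2,\cdot)$ larger.

Always choosing $b$ would already give equality in (6). Thus $b'$ is strictly better with probability zero. Since $\|Y^{k-1}\|^2$ has support $[0,\infty)$ and $G_1$ is continuous,
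$$G_1(r,b')\le G_1(r,b)\quad\text{for all }r\ge0.\tag{7}$$

Taking $b'\le b$ shows that $G_1(r,\cdot)$ is nondecreasing on $[0,b_0]$. It is in fact strictly increasing there, because $x\mapsto G_1(r,x^2)$ is a Gaussian convolution, hence analytic, and is unbounded. If $b_0<B$, this contradicts (7) with $b=0$ and small $b'>0$. Hence $b_0=B$.

It follows that $G_k(0,b)=\mathbb E\,G_1(\chi^2_{k-1}(0),b)$ is strictly increasing on $[0,B]$. So $\|X^k\|^2=B$ almost surely, and $g$ is the function in (4). Finally, $\partial_bG_1(0,0)\ge0$ and (5) give $B\le\beta_k$.

### D. The Size of the Gain

To prove (2) we may assume $B>\beta_k$. Let $q$ and $g$ be as in (4). Then $g'(0)<0$, and $g'(B)>0$ because $I_{\nu+1}<I_\nu$. So the convex function $g$ has its minimum at some $s_0\in(0,B)$.

Put $\tilde g(s)=g(\max\{s,s_0\})$ and $\kappa=\int e^{-\tilde g(\|y\|^2)}dy$. The function $\tilde g$ is nondecreasing and at most $g$. By Lemma 1, every random strategy has
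$$H(Y^k)\le\log\kappa+\mathbb E\,\tilde g(\|Y^k\|^2)\le\log\kappa+H(q).$$
The density of $\chi_k^2(B)$ is $p(s)=\frac k2v_ks^{k/2-1}e^{-g(s)}$, where $v_k$ is the volume of the unit ball. Therefore
$$k(C_{\rm fb}-C)\le\kappa-1\le v_ks_0^{k/2}e^{-g(s_0)}\le2\Gamma p(s_0).$$

Since $g'\le\frac12$ and $k\ge2$, we have $p(s)\ge p(s_0)e^{-(s-s_0)/2}$ for $s\ge s_0$. For $\theta>0$ this gives
$$\frac{2p(s_0)}{1+\theta}\,e^{-\theta B/2}\le\mathbb E\,e^{-\theta\chi_k^2(B)/2}=(1+\theta)^{-k/2}e^{-\theta B/(2+2\theta)}.$$
Using $\log(1+\theta)\ge\theta/(1+\theta)$, we obtain
$$2p(s_0)\le(1+\theta)\exp\left\{\frac k2\cdot\frac{\Gamma\theta^2-\theta}{1+\theta}\right\}.$$
The choice $\theta=1/(2\Gamma)$ yields (2) and completes the proof of Theorem 1. ∎

## IV. Finite Input Alphabets

Now let the input alphabet be finite and the output alphabet arbitrary. Fix $\Gamma>0$ and let $P$ attain
$$\bar C=\max_{\mathbb E c(X)\le\Gamma}I(X;Y).$$
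Let $Q$ be its output law, and let $\mathcal X^*$ be its support, of size $d+1$. We assume the following.

- **(A1)** $\mathbb E_Pc(X)=\Gamma$, and for some $\lambda>0$ the function $\Delta(x)=\bar C+\lambda(c(x)-\Gamma)-D(W_x\|Q)$ is zero on $\mathcal X^*$ and positive elsewhere.
- **(A2)** The laws $W_x$, $x\in\mathcal X^*$, are linearly independent. The graph on $\mathcal X^*$ that joins two inputs when their output laws are not mutually singular is connected.
- **(A3)** The costs are integers, and their differences on $\mathcal X^*$ have greatest common divisor 1.

Condition (A1) is the Kuhn–Tucker condition with a positive multiplier and strict inequalities off the support. Condition (A2) holds, for instance, for every finite constellation in Gaussian noise.

Let $X\sim P$ have output $Y$, and let $\sigma^2={\rm Var}\,c(X)$. Choose $e:\mathcal X^*\to\mathbb R^d$ with $\mathbb E\,e(X)=0$, ${\rm Cov}\,e(X)=\mathbf I$ and $e_1=(c-\Gamma)/\sigma$. Then $1,e_1,\dots,e_d$ is an orthonormal basis of the functions on $\mathcal X^*$. Define
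$$T={\rm Cov}\big(\mathbb E[e(X)|Y]\big).$$

By linear independence, no nonzero function of $X$ has zero conditional mean given $Y$. By connectedness, no nonconstant function of $X$ is determined by $Y$. Hence $0\prec T\prec\mathbf I$. The eigenvalues $t_i$ of $T$ are the squared canonical correlations of $(X,Y)$, also called principal inertia components [12].

Let $\pi_i$ be the squared first coordinates of corresponding orthonormal eigenvectors, so that $\sum_i\pi_i=1$. Put
$$a=T_{11}=\sum_i\pi_it_i,\qquad h=\frac1{(T^{-1})_{11}}=\Big(\sum_i\frac{\pi_i}{t_i}\Big)^{-1},$$
$$\varphi(h)=\frac12\Big(\log\frac1{1-h}-h\Big),\qquad\gamma=\frac{h(a-h)}{2(1-h)}.$$

The next theorem is proved in Section V and the Appendix.

**Theorem 2.** *Assume (A1)–(A3). Let $B=\lfloor k\Gamma\rfloor$ and $\Theta_k=k\bar C-\lambda(k\Gamma-B)$. As $k\to\infty$,*
$$kC_{\rm fb}(k,B)=\Theta_k-\varphi(h)+o(1),$$
$$kC(k,B)=\Theta_k-\varphi(h)-\gamma+o(1).$$
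*Both expansions are attained by schemes that empty the battery in every epoch.*

Since $0<h\le a<1$, we have $0\le\gamma<\frac12$. Equality $a=h$ holds exactly when $c-\Gamma$ is an eigenfunction of the map $u\mapsto\mathbb E[\mathbb E[u(X)|Y]\,|X]$. In all other cases covered by the theorem, feedback increases capacity for all large $k$.

*The BEC.* Take erasure probability $\alpha\in(0,1)$, $c(x)=x$ and $\Gamma<\frac12$. Then $a=h=1-\alpha$. The loss per recharge is $\frac12(\log\frac1\alpha-1+\alpha)$, with or without feedback.

*Two kinds of pulses.* Let the inputs $0,1,2$ cost $0,1,1$. Input 0 is received as 0. Pulse $i$ is received as $i$ with probability $s_i\in(0,1)$, and as 0 otherwise. For $\Gamma$ below the mean cost of the unconstrained optimum, (A1)–(A3) hold with full support, since an unused pulse would have $D(W_i\|Q)=\infty$.

With $\mu=\mathbb E[c(X)|Y=0]<1$ and $s_0=0$, the map above sends $c$ to $x\mapsto\mu+s_x(1-\mu)$. Hence $\gamma>0$ if and only if $s_1\ne s_2$.

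**Proposition 1.** *The supremum of $\gamma$ over channels satisfying (A1)–(A3) is $\frac12$, already with three inputs.*

*Proof.* Take $W_0=\delta_0$, $W_1=\delta_1$, $W_2=(1-\epsilon)\delta_1+\epsilon\delta_2$ and $P=(\frac23,\frac16,\frac16)$. The divergences $D_x=D(W_x\|Q)$ satisfy
$$D_1-D_0=\log2+O(\epsilon),\qquad D_1-D_2=(1-\log2)\epsilon+O(\epsilon^2).$$
By continuity, $(D_1-D_0)/(D_2-D_0)$ is rational for arbitrarily small $\epsilon>0$. For such $\epsilon$, let the costs be coprime nonnegative integers proportional to $D_x-D_0$, and let $\Gamma=\mathbb E_Pc(X)$. Then $P$ is optimal, and (A1) and (A3) hold.

The eigenvalues of $T$ are $1$ and $t=\epsilon/(2-\epsilon)$. The eigenfunction for $t$ is $\mathbf 1\{x=1\}-\mathbf 1\{x=2\}$, so its weight $\pi$ is of exact order $\epsilon^2$. We have $1-a=\pi(1-t)$ and $1/h-1=\pi(1-t)/t$. These give $h\to1$ and $\gamma=(h-t)/2\to\frac12$ as $\epsilon\to0$.

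To obtain (A2), erase the output with probability $\alpha>0$. This multiplies $T$ and every $D_x$ by $1-\alpha$, so (A1) and (A3) persist. For fixed $\epsilon$, $\gamma$ is continuous at $\alpha=0$. ∎

## V. How Is the Feedback Used?

Every random strategy satisfies
$$I(A;Y^k)=\sum_t\mathbb E\,D(W_{X_t}\|Q)-D(P_{Y^k}\|Q^k).$$
By (A1), this can be rewritten as
$$\Theta_k-I(A;Y^k)=\lambda\,\mathbb E\Big[B-\sum_tc(X_t)\Big]+\sum_t\mathbb E\,\Delta(X_t)+D(P_{Y^k}\|Q^k).\tag{8}$$
All three terms are nonnegative. The transmitter should therefore spend exactly $B$ while making the output look as nearly i.i.d. as possible. We solve a Gaussian version of this problem here, and the Appendix shows that it is the correct limit.

### A. A Gaussian Model

Let $S=T^{-1}$ and $f(y)=S\,\mathbb E[e(X)|Y=y]$, a bounded function. Then $\mathbb Ef(Y)=0$, ${\rm Cov}f(Y)=S$ and $\mathbb E[f(Y)e(X)^{\mathsf T}]=\mathbf I$. Consequently
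$$\mathbb E[f(Y)|X]=e(X),\qquad\mathbb E\,{\rm Cov}(f(Y)|X)=S-\mathbf I.$$
For a segment of $n$ slots, define the statistics
$$\hat U=n^{-1/2}\sum_te(X_t),\qquad\hat V=n^{-1/2}\sum_tf(Y_t).\tag{9}$$
The transmitter controls $\hat U$ through the type of its input. We model $\hat V$ by $V=u+N$, where $u$ is the control and $N\sim\mathcal N(0,S-\mathbf I)$. An i.i.d. output corresponds to $V\sim\mathcal N(0,S)$.

An *$m$-stage scheme* consists of a Gaussian vector $\Omega$ and linear maps $u_j(\Omega,v_1,\dots,v_{j-1})\in\mathbb R^d$, $1\le j\le m$, whose first coordinates sum identically to zero. This last requirement is the energy constraint. The outputs are
$$V_j=u_j(\Omega,V_1,\dots,V_{j-1})+N_j,$$
where the $N_j$ are i.i.d. copies of $N$, independent of $\Omega$. The *loss* of the scheme is $D(P_{V^m}\|\mathcal N(0,S)^{\otimes m})$.

Let $w=h\,(S_{21},\dots,S_{d1})^{\mathsf T}$, and use the coordinates
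$$v^\parallel=v_1,\qquad v^\perp=(v_2,\dots,v_d)^{\mathsf T}-wv_1.$$
When $d=1$, the second part is empty. Under $\mathcal N(0,S)$ the two parts are independent. The first has variance $1/h$, and the second has covariance $K$, the Schur complement of $S_{11}$ in $S$. Block inversion of $S$ gives
$$w^{\mathsf T}K^{-1}w=a-h.\tag{10}$$
For the noise,
$${\rm Var}\,N^\parallel=\frac{1-h}h,\quad{\rm Cov}(N^\perp,N^\parallel)=w,\quad{\rm Cov}\,N^\perp=K-\mathbf I-ww^{\mathsf T}.\tag{11}$$
In particular, the divergence of the law of $N^\parallel$ from $\mathcal N(0,1/h)$ is $\varphi(h)$.

### B. Without Feedback

Take $m=1$, $u^\parallel=0$ and $u^\perp\sim\mathcal N(0,\mathbf I+ww^{\mathsf T}/(1-h))$. Then $V^\parallel=N^\parallel$. By (11), the conditional law of $V^\perp$ given $V^\parallel$ is $\mathcal N(\frac h{1-h}wV^\parallel,K)$. By (10), the loss is
$$\varphi(h)+\frac12\cdot\frac h{1-h}\,w^{\mathsf T}K^{-1}w=\varphi(h)+\gamma.\tag{12}$$
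Thus $\gamma$ is the price of a correlation between the two parts of the output. The correlation comes from the noise, so the transmitter needs feedback to cancel it.

### C. With Feedback

The cancellation must not itself make the output look dependent. We pass the noise through a high-pass filter, as in noise-shaping quantizers, and restore the covariance with independent randomness.

Let $\omega_1,\dots,\omega_m$ be i.i.d. $\mathcal N(0,1)$ with average $\bar\omega$, and put $\zeta_j=N_j^\perp-w\omega_j$. By (11), the $\zeta_j$ are i.i.d. with covariance $K-\mathbf I$, and they are independent of the sequence $(\omega_j+N_j^\parallel)$. The transmitter knows $\zeta_j$ after stage $j$.

Fix $\rho\in(0,1)$ so close to 1 that $\frac4{(1+\rho)^2}(K-\mathbf I)\preceq K$. Let $M$ be the $m\times m$ lower triangular Toeplitz matrix of the filter $(1-z)/(1-\rho z)$. Its norm is at most the maximum modulus of the filter on the unit circle, which is $2/(1+\rho)$. Hence
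$$\mathbf I\otimes K-MM^{\mathsf T}\otimes(K-\mathbf I)\succeq0.$$
Let $(\eta_1,\dots,\eta_m)$ be an independent centered Gaussian vector with this covariance. With $\Omega=(\omega,\eta)$, set
$$u_j^\parallel=\omega_j-\bar\omega,\qquad u_j^\perp=\eta_j-w\omega_j-(1-\rho)\sum_{i<j}\rho^{\,j-1-i}\zeta_i.$$
Then $V_j^\perp=\eta_j+\sum_iM_{ji}\zeta_i$, and these vectors are exactly i.i.d. $\mathcal N(0,K)$.

Rotate $(V_1^\parallel,\dots,V_m^\parallel)$ so that one coordinate is
$$F=m^{-1/2}\sum_jV_j^\parallel=m^{-1/2}\sum_jN_j^\parallel.$$
The other $m-1$ coordinates do not involve $\bar\omega$, so they equal those of the sequence $(\omega_j+N_j^\parallel)$. They are i.i.d. $\mathcal N(0,1/h)$ and independent of $(F,V_1^\perp,\dots,V_m^\perp)$. The loss is therefore
$$\varphi(h)+I(F;V_1^\perp,\dots,V_m^\perp).$$
Row $j$ of $M$ sums to $\rho^{j-1}$, so ${\rm Cov}(V_j^\perp,F)=\rho^{j-1}w/\sqrt m$. By (10) and (11), the loss equals
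$$\varphi(h)-\frac12\log\Big(1-\frac{2\gamma}m\sum_{j=1}^m\rho^{2(j-1)}\Big),\tag{13}$$
which tends to $\varphi(h)$ as $m\to\infty$.

## VI. Random Recharges

We return to the Gaussian channel. As in [1, Section VI], let the battery be filled independently in each slot with probability $p$, at times known noncausally to both terminals.

**Corollary 1.** *In this model, for every $p\in(0,1)$, feedback increases capacity if and only if $B>\beta_2$.*

*Proof.* The capacities are
$$\sum_{k\ge1}p^2(1-p)^{k-1}\,kC(k,B)\quad\text{and}\quad\sum_{k\ge1}p^2(1-p)^{k-1}\,kC_{\rm fb}(k,B).$$
The first formula is [4, Theorem 2]. The second follows by the argument of [1, Appendix A], which we recall.

Epochs of length $k$ occur at rate $p^2(1-p)^{k-1}$, and using a separate code for each length achieves any partial sum. Conversely, given the arrivals and the earlier outputs, the message selects a strategy for the current epoch. That epoch thus contributes at most $kC_{\rm fb}(k,B)$ to the mutual information. Since $C_{\rm fb}(k,B)\le\frac12\log(1+B)$, Fano's inequality and bounded convergence give the upper bound.

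The terms with $k=1$ agree. By Theorem 1, some other term differs exactly when $B>\min_{k\ge2}\beta_k=\beta_2$. ∎

These arguments rely on full recharges whose times are known in advance. We make no claim about arrivals that are known only causally.

## Appendix: Proof of Theorem 2

### A. Achievability

Let $\psi_\Sigma$ be the density of $\mathcal N(0,\Sigma)$. If $U\sim\mathcal N(0,\mathbf I)$ is independent of $N$ and $V=U+N$, then $U$ given $V$ is $\mathcal N(TV,\mathbf I-T)$. Bayes' rule gives
$$\Lambda(u,v):=\frac{\psi_{S-\mathbf I}(v-u)}{\psi_S(v)}=\frac{\psi_{\mathbf I-T}(u-Tv)}{\psi_{\mathbf I}(u)}.$$
For $u$ in a bounded set, $\Lambda$ is bounded and Lipschitz in $u$, uniformly in $v$.

For inputs in $\mathcal X^*$, the statistic $\hat U$ in (9) determines the type. Let $L_{n,u}$ be the output density, relative to $Q^n$, when the input is uniform on the type class with $\hat U=u$.

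**Lemma 2.** *As $n\to\infty$, $\|L_{n,u}-\Lambda(u,\hat V)\|_{L^2(Q^n)}\to0$, uniformly over the possible values $u$ in any bounded set.*

*Proof.* Let the pairs $(X_t,Y_t)$ be i.i.d. copies of $(X,Y)$. Then
$$L_{n,u}=\frac{\Pr(\hat U=u|Y^n)}{\Pr(\hat U=u)}.$$
The differences $e(x)-e(x')$ generate a lattice $\mathcal L$ of rank $d$, with covolume $|\mathcal L|$. Let $\mathcal L^*$ be its dual, and let $\mathcal F$ be a centered fundamental parallelepiped of $2\pi\mathcal L^*$. Fourier inversion gives
$$\frac{n^{d/2}}{|\mathcal L|}\Pr(\hat U=u|Y^n)=\frac1{(2\pi)^d}\int_{\sqrt n\mathcal F}\exp(-i\theta^{\mathsf T}u)\,\phi_n(\theta)\,d\theta,\tag{14}$$
where $\phi_n(\theta)=\prod_t\mathbb E[\exp(i\theta^{\mathsf T}e(X_t)/\sqrt n)\,|\,Y_t]$.

Fix $\theta$ and expand the logarithm of each factor to second order. The total remainder is $O(n^{-1/2})$, and the average of ${\rm Cov}(e(X_t)|Y_t)$ tends to $\mathbf I-T$ by the law of large numbers. Hence
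$$\phi_n(\theta)-\exp\big(i\theta^{\mathsf T}T\hat V-\tfrac12\theta^{\mathsf T}(\mathbf I-T)\theta\big)\to0$$
in probability. By boundedness, it also converges in $L^2$.

For a dominating function, let $X,X'$ be conditionally i.i.d. given $Y$, and put
$$\tau(\theta)=\mathbb E\cos\big(\theta^{\mathsf T}(e(X)-e(X'))\big)\ge0.$$
Then $\mathbb E|\phi_n(\theta)|^2=\tau(\theta/\sqrt n)^n$. By connectedness in (A2), $\tau=1$ only on $2\pi\mathcal L^*$. Near zero, $\tau(\theta)=1-\theta^{\mathsf T}(\mathbf I-T)\theta+O(\|\theta\|^4)$. So $\tau(\theta)\le\exp(-\delta\|\theta\|^2)$ on $\mathcal F$ for some $\delta>0$.

By Minkowski's inequality and dominated convergence, (14) differs from $\psi_{\mathbf I-T}(u-T\hat V)$ by $o(1)$ in $L^2$, uniformly in $u$. The ordinary local limit theorem for the multinomial law gives
$$\frac{n^{d/2}}{|\mathcal L|}\Pr(\hat U=u)=\psi_{\mathbf I}(u)+o(1)$$
uniformly in $u$. Dividing proves the lemma. ∎

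**Lemma 3.** *If an $m$-stage scheme has loss $\ell$, then $\limsup_k[\Theta_k-kC_{\rm fb}(k,B)]\le\ell$. If $m=1$, the same holds for $C(k,B)$.*

*Proof.* We first make the controls bounded. In the arguments of each $u_j$, replace $\Omega$ and each $v_i$ by its projection on the ball of radius $r$. The first coordinates still sum to zero. The output density is now
$$p_r(v^m)=\mathbb E_\Omega\prod_j\psi_{S-\mathbf I}(v_j-u_j).$$
It is bounded by a constant $c_0$ independent of $r$, and it converges pointwise to the original density as $r\to\infty$.

Fatou's lemma, applied to $p_r\log(c_0/p_r)$, shows that $\liminf_r H(p_r)$ is at least the original entropy. The second moments converge by dominated convergence, since the outputs are bounded by a fixed multiple of $\|\Omega\|+\sum_j\|N_j\|$. So the new losses $\ell_r$ satisfy $\limsup_r\ell_r\le\ell$.

Fix $r$, and split the epoch into $m$ segments of lengths $n_j=k/m+O(1)$. In segment $j$, choose a type on $\mathcal X^*$ whose statistic $\hat U_j$ is within $O(k^{-1/2})$ of $u_j=u_j(\Omega,\hat V_1,\dots,\hat V_{j-1})$. Send a uniformly random sequence of that type. The energy used is
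$$k\Gamma+\sigma\sum_j\sqrt{n_j}\,\hat U_j^\parallel=B+O(1).$$
By (A3), changing $O(1)$ letters in the last type makes it exactly $B$, and this preserves the $O(k^{-1/2})$ accuracy. All these types exist for large $k$, because the controls are bounded. We obtain a random strategy for which the first two terms of (8) vanish. It uses no feedback when $m=1$.

Its output density relative to $Q^k$ is $L=\mathbb E_\Omega\prod_jL_{n_j,\hat U_j}$, where factor $j$ is evaluated on segment $j$. We compare it with
$$\tilde L=\mathbb E_\Omega\prod_j\Lambda(u_j,\hat V_j)=\frac{p_r(\hat V^m)}{\prod_j\psi_S(\hat V_j)}.$$
Under $Q^k$ the segments are independent, and $u_j$ and $\hat U_j$ are determined by $\Omega$ and the earlier segments. Condition on these. By Lemma 2 and the Lipschitz property of $\Lambda$, the two $j$th factors have $L^2$ norm $O(1)$ and differ by $o(1)$ in $L^2$, uniformly in the conditioning. Replacing one factor at a time gives $\|L-\tilde L\|_2\to0$.

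Now $\tilde L$ is a bounded continuous function of $\hat V^m$, which converges in law to $\mathcal N(0,S)^{\otimes m}$ under $Q^k$. Also $L$ is bounded in $L^2$, so $L\log L$ is uniformly integrable. Hence
$$D(P_{Y^k}\|Q^k)=\mathbb E_{Q^k}[L\log L]\to\ell_r.$$
Letting $r\to\infty$ proves the lemma. ∎

Applying Lemma 3 to (12), and to (13) with $m\to\infty$, gives both lower bounds on capacity.

### B. Converse

Consider random strategies, along a sequence $k\to\infty$, for which (8) tends to a finite limit $\ell$. We must show that $\ell\ge\varphi(h)$, and that $\ell\ge\varphi(h)+\gamma$ if they use no feedback.

Extend $e$ to $x\notin\mathcal X^*$ by $e(x)=\int f\,dW_x$. Define $\hat U$ and $\hat V$ by (9) over the whole epoch, and put $\hat N=\hat V-\hat U$. By (8) and (A1), the unspent energy and the number of inputs outside $\mathcal X^*$ have bounded expectations. Therefore $\hat U^\parallel\to0$ in probability.

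Under $Q^k$, $\hat V$ converges in law to $\mathcal N(0,S)$. Every event $\mathcal E$ satisfies
$$P_{Y^k}(\mathcal E)\log\frac1{Q^k(\mathcal E)}\le D(P_{Y^k}\|Q^k)+\log2,$$
so $\hat V$ is also tight under the actual law. The vector $\hat N$ is a sum of martingale differences of size $O(k^{-1/2})$, so it is bounded in $L^2$. Thus $\hat U$ is tight, and the type of $X^k$ tends to $P$ in probability.

The predictable covariance of $\hat N$ is the average of ${\rm Cov}(f(Y)|X=x)$ under this type, so it tends to $S-\mathbf I$ in probability. A martingale array with uniformly vanishing increments, whose predictable covariance tends in probability to a constant matrix, is asymptotically normal with that covariance [13, Corollary 3.1]. Along a subsequence, therefore, $(\hat U,\hat N)$ converges in law to a pair $(U,N)$ with $U^\parallel=0$ and $N\sim\mathcal N(0,S-\mathbf I)$.

Let $V=U+N$. Data processing, joint lower semicontinuity of divergence and the chain rule give
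$$\ell\ge D\big(P_V\|\mathcal N(0,S)\big)=\varphi(h)+\mathbb E\,D\big(P_{V^\perp|V^\parallel}\|\mathcal N(0,K)\big).\tag{15}$$
This proves the converse with feedback.

Without feedback, the summands of $\hat N$ are independent given $X^k$. Hence
$$\mathbb E[\exp(i\theta^{\mathsf T}\hat N)\,|\,X^k]\to\exp\big(-\tfrac12\theta^{\mathsf T}(S-\mathbf I)\theta\big)$$
in probability, and so $U$ and $N$ are independent. The divergence in (15) is finite, so $V$ and $U$ have finite second moments. Since $V^\parallel=N^\parallel$, (11) gives
$$\mathbb E[V^\perp|V^\parallel]=\mathbb E\,U^\perp+\frac h{1-h}\,wN^\parallel.$$
A law with mean $\mu$ has divergence at least $\frac12\mu^{\mathsf T}K^{-1}\mu$ from $\mathcal N(0,K)$. As $\mathbb EN^\parallel=0$, the last term of (15) is at least
$$\frac12\cdot\frac h{1-h}\,w^{\mathsf T}K^{-1}w=\gamma.$$
This proves the converse without feedback. ∎

## References

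[1] D. Shaviv, A. Özgür, and H. Permuter, "Can feedback increase the capacity of the energy harvesting channel?" *IEEE Information Theory Workshop*, 2015, arXiv:1506.02026.

[2] D. Shaviv, P.-M. Nguyen, and A. Özgür, "Capacity of the energy harvesting channel with a finite battery," arXiv:1506.02024.

[3] D. Shaviv, A. Özgür, and H. H. Permuter, "A communication channel with random battery recharges," *IEEE Trans. Inf. Theory*, vol. 64, no. 1, 2018.

[4] D. Shaviv and A. Özgür, "Capacity of the AWGN channel with random battery recharges," *IEEE Int. Symp. Inf. Theory*, 2015, arXiv:1506.02792.

[5] J. G. Smith, "The information capacity of amplitude- and variance-constrained scalar Gaussian channels," *Information and Control*, vol. 18, 1971.

[6] A. Dytso, M. Al, H. V. Poor, and S. Shamai, "On the capacity of the peak power constrained vector Gaussian channel: An estimation theoretic perspective," arXiv:1804.08524.

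[7] A. Tandon, M. Motani, and L. R. Varshney, "Subblock-constrained codes for real-time simultaneous energy and information transfer," arXiv:1506.00213.

[8] A. B. Wagner, N. V. Shende, and Y. Altuğ, "A new method for employing feedback to improve coding performance," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[9] A. Mahmood and A. B. Wagner, "Channel coding with mean and variance cost constraints," arXiv:2401.16417.

[10] G. Kramer, "Information networks with in-block memory," *IEEE Trans. Inf. Theory*, vol. 60, 2014, arXiv:1206.5389.

[11] G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press, 1944.

[12] F. P. Calmon, A. Makhdoumi, M. Médard, M. Varia, M. Christiansen, and K. R. Duffy, "Principal inertia components and applications," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[13] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980.
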